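\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf On the Architectures for which the Gradient Flow of a Linear Neural Network has the ISS Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient flow of a linear neural network with one input, one output and one hidden layer is known to be input-to-state stable (ISS) for small gradient errors, on an invariant set containing all global minima. We determine exactly which feedforward architectures share this property, allowing any depth, any sparsity pattern, skip connections, and any number of inputs and outputs. For realizable targets with no avoidable zero entries, the answer depends only on the minimal vertex separators of the graph. It exhibits a Braess paradox: one extra weight between two hidden neurons of the original network lets an arbitrarily small, vanishing disturbance make the loss unbounded, from every initial condition. For one input and one output we also locate the largest admissible disturbance between two optimal universal multiples of one geometric quantity, which shows that the known bound cannot be improved in the Euclidean norm. Finally, we find the exact order of the time to failure after one weight is added or removed.
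\end{abstract}

\section{Introduction}

Gradients used in training are rarely exact, and input-to-state stability (ISS) \cite{sontag89} is a natural way of asking that small gradient errors have a small effect on the loss. For coercive losses, ISS and its small-disturbance version follow from inequalities of Polyak--\L{}ojasiewicz type \cite{sontag22,cui}. Overparameterized networks fall outside this theory, because their sets of minima are unbounded.

De Oliveira, Siami and Sontag \cite{source} showed that robustness can survive overparameterization. For a linear network with one input, one output and one hidden layer of any width, they found invariant sets containing all global minima on which the loss obeys an ISS estimate, provided that the disturbance is below an explicit bound. They left the general case open. Later works describe the undisturbed flow for deeper fully connected networks and more general costs \cite{min23,jatkar}. Sparse networks and networks on acyclic graphs have been studied with regard to spurious minima \cite{lin}, large width \cite{zhu} and the topology of invariant sets \cite{nurisso}. To our knowledge, it has not been determined which architectures tolerate persistent gradient errors.

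Our question is related to the flatness of minima, since the curvature at a minimum is what resists a disturbance. For fully connected linear networks, the least possible value of the top Hessian eigenvalue is studied in \cite{mulayoff,marion} and computed for general data in \cite{fang}. From these works we take the idea of multiplying gradients along the network so that the product telescopes. We also use the rescaling of neurons to change derivatives without changing the function \cite{dinh}, and the elimination of a linear layer by least squares \cite{golub}.

In this work we show that the conclusion of \cite{source} holds for an acyclic architecture if and only if the following is true: whenever a minimal set of hidden neurons separates an input from an output, every path between these two meets the set once, and no other input-output path meets it (Theorem~\ref{thm:main}). For one input and one output, the graphs that violate this condition are the acyclic \emph{weak} graphs of Cenciarelli, Gorla and Salvo \cite{cgs}, who arrived at them through a routing problem and compared them with Braess's paradox \cite{braess}. In that case the graph condition is theirs, and our contribution is its equivalence with the failure of ISS.

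We prove that the condition is sufficient in Section~\ref{sec:form}. Section~\ref{sec:scalar} treats one input and one output, where we obtain sharp bounds on the admissible disturbance (Theorem~\ref{thm:margin}) and on the time to failure (Theorem~\ref{thm:time}). Section~\ref{sec:general} proves that the condition is necessary for any number of inputs and outputs.

\section{Motivation and Formulation}\label{sec:form}

\subsection{Preliminary Definitions}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $e_i$ for the $i$-th elementary vector, and $\dagger$ for the pseudoinverse.

An \emph{architecture} is a directed acyclic graph $G$ with $h$ vertices, none isolated, and no parallel edges. Its sources $s_1,\dots,s_n$ are the inputs, its sinks $o_1,\dots,o_m$ are the outputs, and the other vertices are hidden neurons. An \emph{$(i,j)$-route} is a directed path from $s_i$ to $o_j$, and the pair $(i,j)$ is \emph{connected} if it has a route.

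An \emph{$(i,j)$-separator} is a set of hidden neurons that meets every $(i,j)$-route. There is none if $s_io_j$ is an edge. If a separator $K$ is minimal under inclusion, then each $v\in K$ lies on an $(i,j)$-route that meets $K$ only at $v$.

\begin{definition}\label{def:tangled}
An architecture is \emph{untangled} if, for every pair $(i,j)$ and every minimal $(i,j)$-separator $K$,
\begin{enumerate}
\item every $(i,j)$-route meets $K$ exactly once; and
\item no route of any other pair meets $K$.
\end{enumerate}
Otherwise it is \emph{tangled}.
\end{definition}

\subsection{Overparameterized Linear Regression on a Graph}

Each edge $uv$ carries a trainable weight $w_{uv}$. The network represents the matrix $W(w)\in\R^{n\times m}$, where $W_{ij}$ is the sum over all $(i,j)$-routes of the product of the weights along the route. Given a target $Y\in\R^{n\times m}$, let
\[
E=Y-W,\qquad \loss=\tfrac12\|E\|^2,\qquad \target=\{w \mid W(w)=Y\}.
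\]
One fully connected hidden layer gives $W=PQ^\top$, as in \cite{source}. \emph{Throughout the paper we assume that $\target\neq\emptyset$ and that $Y_{ij}\ne0$ for all connected pairs.} Let $y$ be the smallest of these numbers $|Y_{ij}|$.

Define forward signals $f_v\in\R^n$ and backward signals $b_v\in\R^m$ by $f_{s_i}=e_i$, $b_{o_j}=e_j$ and
\[
f_v=\sum_{u:\,u\to v}w_{uv}f_u,\qquad b_u=\sum_{v:\,u\to v}w_{uv}b_v .
\]
The routes through a vertex $v$ contribute $f_vb_v^\top$ to $W$, and
\begin{equation}\label{eq:grad}
\partial_{uv}W=f_ub_v^\top,\qquad \partial_{uv}\loss=-f_u^\top Eb_v .
\end{equation}

Given nonzero numbers $\lambda_v$, equal to one at inputs and outputs, the \emph{rescaling} $w_{uv}\mapsto w_{uv}\lambda_v/\lambda_u$ preserves $W$ and multiplies both derivatives in \eqref{eq:grad} by $\lambda_u/\lambda_v$. If all $\lambda_v=\pm1$ we call it a \emph{sign change}.

\subsection{The Disturbed Gradient Flow}

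We study the system
\begin{equation}\label{eq:flow}
\dot w=-\nabla\loss(w)+d,
\end{equation}
where $d$ is measurable and $\|d\|_\infty:=\operatorname{ess\,sup}_t\|d(t)\|$ is finite. We call $d$ an \emph{$\eps$-disturbance} if $\|d\|_\infty\le\eps$. The following definition isolates the property established in \cite{source}. As in that paper, it measures the state by its loss.

\begin{definition}\label{def:iss}
System \eqref{eq:flow} is \emph{ISS at level $\eps>0$} if there are a set $\mathcal R\supseteq\target$, forward invariant under all $\eps$-disturbances, and functions $\beta\in\mathcal{KL}$, $\rho\in\mathcal K$ such that
\begin{equation}\label{eq:iss}
\loss(w(t))\le\beta(\loss(w(0)),t)+\rho(\|d\|_\infty)
\end{equation}
for all $w(0)\in\mathcal R$, $t\ge0$ and $\|d\|_\infty\le\eps$. The \emph{margin} $\eps^*$ is the supremum of such levels, or zero if there are none.
\end{definition}

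A disturbance has full control of the state in the open set $\mathcal F_\eps:=\{w\mid\|\nabla\loss(w)\|<\eps\}$, as the next lemma records.

\begin{lemma}\label{lem:steer}
The following statements hold.
\begin{enumerate}
\item Solutions of \eqref{eq:flow} exist for all $t\ge0$. If $w(0)\in\target$, then $\|w(t)-w(0)\|\le t\|d\|_\infty$.
\item If a continuous curve in $\mathcal F_\eps$ joins two points, then an $\eps$-disturbance steers the first to the second in finite time. For a piecewise smooth curve of length $\Lambda$ in $\mathcal F_{\eps/2}$, time $2\Lambda/\eps$ suffices.
\item If there is $a>0$ such that, for every $\eps>0$, a continuous curve in $\mathcal F_\eps$ joins $\target$ to $\{\loss\ge a\}$, then $\eps^*=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|d\|^2=\|\dot w\|^2+2\dot\loss+\|\nabla\loss\|^2$, we have
\[
\int_0^t\|\dot w\|^2\le2\loss(w(0))+t\|d\|_\infty^2,
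\]
and 1) follows from the Cauchy--Schwarz inequality.

In 2) the curve can be taken polygonal, because $\mathcal F_\eps$ is open. By compactness, $\|\nabla\loss\|\le\eps-\eta$ on it for some $\eta>0$. Traverse it at speed $\eta$ and put $d=\dot w+\nabla\loss(w)$. For the second claim use the given curve and $\eta=\eps/2$.

In 3), statement 2) and \eqref{eq:iss} would give $a\le\rho(\eps)$ for all small $\eps$, which is impossible.
\end{proof}

\subsection{The Loss as a Lyapunov Function}

Along solutions of \eqref{eq:flow},
\begin{equation}\label{eq:diss}
\dot\loss\le-\|\nabla\loss\|\big(\|\nabla\loss\|-\|d\|\big)\le-\tfrac12\|\nabla\loss\|^2+\tfrac12\|d\|^2 .
\end{equation}
To use this inequality we need a lower bound on the gradient that does not deteriorate when the weights are large. Untangled architectures have one.

\begin{theorem}\label{thm:suff}
Let $G$ be untangled, $c=\min\{1,y/(2h)\}$ and $\mathcal R=\{w\mid\|E\|\le y/2\}$. If $\|d\|_\infty<cy/2$, then $\mathcal R$ is forward invariant, and on it
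\[
\dot\loss\le-c^2\loss+\tfrac12\|d\|^2 .
\]
In particular, $\eps^*\ge cy/2$.
\end{theorem}

\begin{proof}
Fix $w\in\mathcal R$ and a connected pair $(i,j)$. Call a neuron or an edge \emph{private} if all routes through it are $(i,j)$-routes. We claim that some private edge satisfies $|\partial_{uv}\loss|\ge c|E_{ij}|$. If $s_io_j$ is an edge, it has this property, so suppose it is not.

Put $x_v=(f_v)_i(b_v)_j$. Let $K_0$ consist of the hidden neurons that are not private or have $|x_v|<c$. Suppose that $K_0$ is an $(i,j)$-separator, and take a minimal one $K\subseteq K_0$. By condition 2) of Definition~\ref{def:tangled}, all neurons of $K$ are private, so $|x_v|<c$ on $K$. By condition 1), $W_{ij}=\sum_{v\in K}x_v$. Hence $|W_{ij}|<hc\le y/2$, contradicting $w\in\mathcal R$.

Therefore some $(i,j)$-route $v_0,\dots,v_\ell$ avoids $K_0$. Each of its edges has a private hidden endpoint and is thus private. Moreover,
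\[
\prod_{r=1}^{\ell}\big|(f_{v_{r-1}})_i(b_{v_r})_j\big|=\prod_{r=1}^{\ell-1}|x_{v_r}|\ge c^{\ell},
\]
so one factor on the left is at least $c$. On a private edge, \eqref{eq:grad} reads $\partial_{uv}\loss=-E_{ij}(f_u)_i(b_v)_j$, which proves the claim.

Different pairs have different private edges, so $\|\nabla\loss\|\ge c\|E\|$ on $\mathcal R$. The first inequality in \eqref{eq:diss} now gives $\dot\loss<0$ near every boundary point of $\mathcal R$, which proves invariance. The second gives the stated estimate.
\end{proof}

\section{The Scalar Case ($n=m=1$)}\label{sec:scalar}

In this section $W$, $f_v$ and $b_v$ are scalars. We call the weights leaving the input the \emph{input weights}. Negating them if necessary, we assume $Y>0$. Since $W$ is linear in the input weights,
\begin{equation}\label{eq:euler}
|W|\le\|w\|\,\|\nabla W\| .
\end{equation}
Multiplying the input weights by $\tau$ multiplies $W$ by $\tau$, and each entry of $\nabla W$ by either $1$ or $\tau$. Define
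\[
\gamma:=\inf_{w\in\target}\|\nabla W(w)\| .
\]
At a point of $\target$, the only nonzero eigenvalue of the Hessian of $\loss$ is $\|\nabla W\|^2$, so $\gamma$ measures how flat a global minimum can be.

\begin{example}\label{ex:bridge}
Take the network of \cite{source} with $k\ge2$ hidden neurons, and add an edge of weight $R$ from the first hidden neuron to the second. Then
\[
W=PQ^\top+P_1RQ_2,\qquad P,Q\in\R^{1\times k}.
\]
The new route meets the hidden layer twice, so the network is tangled. For $\delta>0$ let
\begin{equation}\label{eq:bridge}
P_1=Q_2=\delta,\quad Q_1=P_2=Y/\delta,\quad R=-Y/\delta^2,
\end{equation}
with all other weights zero. Then $W=Y+Y-Y=Y$. The derivatives $\partial_{P_1}W=Q_1+RQ_2$ and $\partial_{Q_2}W=P_2+P_1R$ vanish, and $\|\nabla W\|^2=2\delta^2+\delta^4$. Hence $\gamma=0$.
\end{example}

One could hope to avoid such flat minima by a good initialization. The next lemma shows that a disturbance can always find them.

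\begin{lemma}\label{lem:reach}
For every architecture with $n=m=1$:
\begin{enumerate}
\item given $w,w'\in\target$, a piecewise smooth curve in $\target$ joins $w$ to a sign change of $w'$;
\item for every $\eps>0$, every initial condition can be steered into $\target$ in finite time by an $\eps$-disturbance.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:euler}, $\target$ is a smooth manifold. The points at which all $f_v\neq0$ are dense in it: each $f_v$ is a nonzero polynomial, so we can perturb $w$ to make them all nonzero and then multiply the input weights by $Y/W$. Thus every component of $\target$ contains a sign change of a point of
\[
\target_+=\{w\in\target\mid f_v>0\text{ for all }v\}.
\]
The coordinates $z_{uv}=f_uw_{uv}$ identify $\target_+$ with the convex set on which $\sum_uz_{uv}$ is positive for hidden $v$ and equals $Y$ at the output. So $\target_+$ is connected, and sign changes act transitively on the components of $\target$. This proves 1).

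For 2), start with $d=0$. Then $\dot W=E\|\nabla W\|^2$, so $W$ moves monotonically towards $Y$. Suppose first that $W$ is positive at some time. From then on $W\ge a$ for some $a>0$, and by \eqref{eq:euler},
\[
-\frac{d}{dt}|E|=\|\dot w\|\,\|\nabla W\|\ge a\,\frac{\|\dot w\|}{\|w\|}.
\]
Integrating shows first that $\|w\|$ is bounded and then that the trajectory has finite length. Its limit is an equilibrium with $W>0$, which lies in $\target$ by \eqref{eq:euler}. A ball around the limit lies in $\mathcal F_\eps$, so Lemma~\ref{lem:steer} lets us reach the limit in finite time.

Suppose instead that $W\le0$ for all time. Order the vertices topologically, and let $C$ be the set of edges leaving a nonempty proper initial segment. Every route uses exactly one edge of $C$, so
\[
\frac d{dt}\sum_{uv\in C}w_{uv}^2=2EW\le0 .
\]
These sets $C$ cover all edges, so the solution is bounded and accumulates at an equilibrium $w^*$. There $E\ge Y$, hence $\nabla W=0$ and $W=0$. The polynomial $W$ is nonconstant and affine in each weight, and therefore harmonic. By the maximum principle it takes positive values in every ball around $w^*$. A small such ball lies in $\mathcal F_\eps$, so we can steer to a point with $W>0$ and apply the first case.
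\end{proof}

\subsection{The Largest Admissible Disturbance}

If an edge joins the input to the output, then $\|\nabla W\|\ge1$ everywhere and $\eps^*=\infty$ by \eqref{eq:diss}. In all other cases the margin is governed by $\gamma$.

\begin{theorem}\label{thm:margin}
Suppose that no edge joins the input to the output.
\begin{enumerate}
\item The margin satisfies
\begin{equation}\label{eq:margin}
\frac14\,Y\gamma\le\eps^*\le\frac{2}{3\sqrt3}\,Y\gamma .
\end{equation}
\item If every route has $N$ edges, then $\eps^*=c_NY\gamma$, where
\[
c_N=\frac{N}{2N-1}\Big(\frac{N-1}{2N-1}\Big)^{1-1/N}.
\]
\item If $\eps$ exceeds the upper bound in 1), or the value in 2) when it applies, then an $\eps$-disturbance can steer any initial condition to an equilibrium with $W=0$.
\item If $\gamma=0$, then for every $\eps>0$ and every initial condition there is an $\eps$-disturbance with $d(t)\to0$ and $\limsup_{t\to\infty}\loss(w(t))=\infty$.
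\end{enumerate}
\end{theorem}

\begin{proof}
We start with the lower bounds, for which we may assume $\gamma>0$. A point with $W=\tau Y$, $\tau>0$, comes from a point of $\target$ by multiplying the input weights by $\tau$. Hence $\|\nabla W\|\ge\gamma\psi(\tau)$ there, with $\psi(\tau)=\min\{1,\tau\}$. In case 2), $W$ is homogeneous of degree $N$, and multiplying all weights by $\tau^{1/N}$ gives the same inequality with $\psi(\tau)=\tau^{1-1/N}$.

Fix $\tau\in(0,1)$ and let $\mathcal R=\{W\ge\tau Y\}$. On its boundary,
\[
\dot W\ge\|\nabla W\|\big((1-\tau)\psi(\tau)Y\gamma-\|d\|\big),
\]
so $\mathcal R$ is invariant at every level $\eps<(1-\tau)\psi(\tau)Y\gamma$. On $\mathcal R$, \eqref{eq:diss} gives $\dot\loss\le-\gamma^2\psi(\tau)^2\loss+\frac12\|d\|^2$. The maximum of $(1-\tau)\psi(\tau)$ is $1/4$ in the first case and $c_N$ in the second.

Next we prove 3). By Lemmas~\ref{lem:steer} and~\ref{lem:reach}, we can steer any initial condition to a point $w\in\target$ at which $g=\|\nabla W(w)\|$ is as close to $\gamma$ as we wish. Multiply both the input weights and the weights entering the output by $\sqrt\tau$, with $\tau$ decreasing from $1$ to $0$. Then $W=\tau Y$, and each entry of $\nabla W$ is multiplied by $\sqrt\tau$ or by $\tau$. Along this curve,
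\[
\|\nabla\loss\|\le(1-\tau)\sqrt\tau\,Yg\le\frac{2}{3\sqrt3}\,Yg .
\]
In case 2), multiply all weights by $\tau^{1/N}$ instead, which gives $\|\nabla\loss\|\le c_NYg$. For $g$ close to $\gamma$ the curve lies in $\mathcal F_\eps$, and it ends at an equilibrium with $W=0$. This proves 3). Such an equilibrium violates \eqref{eq:iss} with $d=0$, so the upper bounds in 1) and 2) follow.

For 4) we proceed in stages $r=1,2,\dots$, using an $(\eps/r)$-disturbance in stage $r$. Steer to a point of $\target$ with $\|\nabla W\|<\eps/(r^3Y)$, and multiply its input weights by $\tau$, increasing from $1$ to $r$. This curve lies in $\mathcal F_{\eps/r}$ and ends with $W=rY$. After reaching its endpoint, set $d=0$ for one unit of time and begin the next stage.
\end{proof}

\begin{remark}\label{rem:dense}
Consider a fully connected network with layers $0,\dots,N$, where $N\ge2$. Let $F_i$ and $B_i$ be the norms of the vectors of forward and backward signals in layer $i$. Then $F_0=B_N=1$ and $F_iB_i\ge|W|$. As in \cite{mulayoff,marion}, the inequality of arithmetic and geometric means gives
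\[
\|\nabla W\|^2=\sum_{i=1}^NF_{i-1}^2B_i^2\ge NY^{2-2/N}\quad\text{on }\target .
\]
Equality holds if one route has weights $Y^{1/N}$ and all other weights vanish. Hence, for all widths,
\[
\eps^*=c_N\sqrt N\,Y^{2-1/N}.
\]
Since $c_2=2/(3\sqrt3)$ and $c_N\to1/4$, both constants in \eqref{eq:margin} are optimal.

For $N=2$ the margin is $(2Y/3)^{3/2}$. This is exactly the maximum over $\alpha$ of the bound $\alpha(Y-\alpha^2/4)/\sqrt2$ in \cite[Theorem~2]{source}. That bound is stated for the sum of the norms of the two blocks of $d$, but its proof also covers the Euclidean norm. For this norm, no other choice of invariant set can improve it.
\end{remark}

\subsection{The Time to Failure}

When $\gamma=0$, small disturbances still need a long time to do harm. Fix $w(0)\in\target$, and let $T(\eps)$ be the infimum of the times at which an $\eps$-disturbance can achieve $W=Y/2$.

\begin{theorem}\label{thm:time}
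As $\eps\to0$, with constants depending on $G$, $Y$ and $w(0)$:
\begin{enumerate}
\item $T(\eps)=\Theta(\eps^{-3})$ for the network of Example~\ref{ex:bridge};
\item $T(\eps)=\Theta(\eps^{-N-2})$ for a fully connected network with layers $0,\dots,N$ from which one edge has been removed, if that edge joined two hidden layers of width at least two.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu=2$ in the first case and $\mu=N+1$ in the second. We will verify two facts.
\begin{enumerate}
\item[(a)] If $W=Y/2$ and $g=\|\nabla W\|$ is small enough, then $\|w\|\ge a g^{-\mu}$, for a constant $a>0$.
\item[(b)] There is a curve $w^\delta\in\target$, $0<\delta\le1$, whose coordinates are multiples of powers of $\delta$, with $\|w^\delta\|=O(\delta^{-\mu})$ and $\|\nabla W(w^\delta)\|=O(\delta)$.
\end{enumerate}

These imply $T(\eps)=\Theta(\eps^{-\mu-1})$. Indeed, at the first time $t$ with $W=Y/2$ we must have $g\le2\eps/Y$, since otherwise $W$ would be increasing near $t$. By (a) and Lemma~\ref{lem:steer},
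\[
\eps t\ge a\big(Y/(2\eps)\big)^{\mu}-\|w(0)\| .
\]
Conversely, join $w(0)$ to a sign change of $w^1$ by a fixed curve in $\target$. Follow that sign change of $w^\delta$ until $\delta$ is a small constant times $\eps$, and then scale the input weights down to half their values. The whole curve lies in $\mathcal F_{\eps/2}$ and has length $O(\eps^{-\mu})$, so Lemma~\ref{lem:steer} gives the upper bound.

In case 1), fact (b) is \eqref{eq:bridge}. Fact (a) follows from
\[
W=\sum_{i=1}^k\partial_{P_i}W\,\partial_{Q_i}W-R\,\partial_{Q_1}W\,\partial_{P_2}W\le\frac{1+|R|}{2}\,g^2 .
\]

In case 2), let the missing edge be $pq$, with $p$ in layer $j$. Use the notation of Remark~\ref{rem:dense}, and put $r=g/W$. For $i\ne j+1$ we have $F_{i-1}B_i\le g$, and therefore $B_i\le rB_{i-1}$ and $F_{i-1}\le rF_i$. Since $B_0=F_N=W$ and $F_0=B_N=1$,
\begin{align*}
B_j&\le Wr^j, & F_{j+1}&\le Wr^{N-j-1},\\
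F_j&\ge r^{-j}, & B_{j+1}&\ge r^{-(N-j-1)}.
\end{align*}
Let $F'$ be $F_j$ with the entry of $p$ omitted, and let $B'$ be $B_{j+1}$ with the entry of $q$ omitted. Then $F'B_{j+1}\le g$ and $F_jB'\le g$, so $F'\le Wr^{N-j}$ and $B'\le Wr^{j+1}$. Every route avoids $p$ or avoids $q$. By inclusion and exclusion,
\begin{align*}
W&\le F'B_j+F_{j+1}B'+\|w\|F'B'\\
&\le2W^2r^N+\|w\|W^2r^{N+1},
\end{align*}
which gives (a).

For (b), choose a path from the input to $p$ and a path from $q$ to the output, and give their edges weight $1/\delta$. Choose $p'\ne p$ in layer $j$ and $q'\ne q$ in layer $j+1$. Give weight $\delta^{N-1}$ to the edge from the first path to $p'$ and to the edge from $q'$ to the second path. Put
\[
w_{pq'}=w_{p'q}=Y/\delta,\qquad w_{p'q'}=-Y\delta^{-N-1},
\]
and let all other weights be zero. Then $f_{p'}=\delta^{N-j}$, $b_{q'}=\delta^{j+1}$ and $b_{p'}=f_{q'}=0$. In layer $i$, the pair $(f,b)$ equals $(\delta^{-i},Y\delta^i)$ on the first path and $(Y\delta^{N-i},\delta^{i-N})$ on the second. All other signals vanish. Thus $W=Y$, and each nonzero entry of $\nabla W$ is $Y\delta$, $\delta$ or $\delta^{N+1}$.
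\end{proof}

\section{The General Case}\label{sec:general}

We now prove that every tangled architecture has margin zero. There are two difficulties. The cancellation in \eqref{eq:bridge} must be reproduced on an arbitrary graph, and the remaining outputs must be kept from generating a gradient while one output is pushed away from its target. We treat these in two lemmas and then combine them.

\subsection{Flat Points from Signed Flows}

\begin{lemma}\label{lem:flat}
Let $m=1$ and let $K$ be a minimal $(1,1)$-separator. Suppose that a route $\pi$ either starts at $s_1$ and meets $K$ at least twice, or starts at another input and meets $K$. Then for small $\delta>0$ there are weights $w^\delta$ and vectors $\sigma^\delta\in\R^n$ such that $\sigma^\delta\to\sigma\ne0$ as $\delta\to0$, all entries of $W(w^\delta)$ equal one, and at $w^\delta$
\begin{equation}\label{eq:flat}
(f_u^\top\sigma^\delta)\,b_v=O(\delta)\quad\text{for every edge }uv .
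\end{equation}
\end{lemma}

\begin{proof}
Let $K'$ be the union of $K$ and the set of inputs from which some route avoids $K$. Then $K'$ meets every route and $s_1\notin K'$. Each $u\in K'$ lies on a route $\pi_u$ that meets $K'$ only at $u$. For $u\in K$, minimality lets us choose $\pi_u$ to start at $s_1$.

Let $N$ be the largest number of edges in a route. Identify routes with the indicator vectors of their edge sets, and put
\[
\varphi=\sum_{u\in K'\cap\pi}\pi_u-\pi+\delta^N\sum_{\text{all routes }\pi'}\pi' .
\]
This signed flow is conserved at hidden neurons. For every vertex $u\neq o_1$, its outflow has the form
\[
x_u:=\sum_v\varphi_{uv}=x_u^0+\nu_u\delta^N,
\]
where $x_u^0$ does not depend on $\delta$ and $\nu_u\ge1$ is the number of routes through $u$. In particular $x_u\ne0$ for small $\delta>0$. By construction, $x_u^0=0$ for $u\in K'$. Also, $x_{s_1}^0$ equals $|K\cap\pi|-1$ if $\pi$ starts at $s_1$, and $|K\cap\pi|$ otherwise. Hence $x_{s_1}^0\ge1$, and the vectors $\sigma^\delta=(x_{s_1},\dots,x_{s_n})^\top$ have a nonzero limit.

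We next prescribe the backward signals. Put $\ell(v)=N$ if $v$ is an input, and otherwise let $\ell(v)$ be the length of the longest path from $v$ to $o_1$. Then $\ell$ drops by at least one along each edge. Let $A$ be the set of vertices from which some path to $o_1$, including its first vertex, avoids $K'$. This set contains $o_1$ and no input. Define
\[
b_v=\begin{cases}\delta^{-\ell(v)},&v\in A,\\ \delta^{N-\ell(v)},&v\notin A,\end{cases}
\qquad w^\delta_{uv}=\frac{\varphi_{uv}}{x_u}\,\frac{b_u}{b_v}.
\]
We have $b_{o_1}=1$ and $\sum_vw^\delta_{uv}b_v=b_u$. So these numbers are indeed the backward signals of $w^\delta$, and $W_{i1}=b_{s_i}=1$.

We claim that $f_u^\top\sigma^\delta=x_u/b_u$ for $u\ne o_1$. This holds at the inputs, and it passes from the predecessors of a hidden neuron $v$ to $v$ because
\[
\sum_uw^\delta_{uv}\frac{x_u}{b_u}=\frac1{b_v}\sum_u\varphi_{uv}=\frac{x_v}{b_v}.
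\]
The left side of \eqref{eq:flat} is therefore $x_ub_v/b_u$. If $u\notin A$ and $v\in A$, then $u\in K'$, so $x_u=O(\delta^N)$, while $b_v/b_u\le\delta^{1-N}$. On every other edge, $x_u=O(1)$ and $b_v/b_u\le\delta$.
\end{proof}

\subsection{Fitting the Remaining Outputs}

Let $I_j$ be the set of indices $i$ for which $(i,j)$ is connected, and let $\R^{I_j}\subseteq\R^n$ be the corresponding coordinate subspace. Let $\Phi_j$ be the matrix whose columns are the signals $f_u$ with $u\to o_j$, and let $V_j\subseteq\R^{I_j}$ be its column space. The $j$-th column of $W$ is $\Phi_jq_j$, where $q_j$ collects the weights entering $o_j$. No $\Phi_j$ depends on the weights entering outputs. We write $Y_j$ and $E_j$ for the columns of $Y$ and $E$, and call $w$ \emph{spanning} if $V_j=\R^{I_j}$ for all $j$.

For an invertible diagonal $n\times n$ matrix $D$, let $D\cdot w$ be obtained by multiplying the weights leaving each $s_i$ by $D_{ii}$. At vertices other than inputs, this replaces $f_v$ by $Df_v$ and leaves $b_v$ unchanged. Since $De_i$ is parallel to $e_i$, it replaces each $V_j$ by $DV_j$. In particular, it preserves the spanning property.

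\begin{lemma}\label{lem:span}
If $\eps^*>0$, then every point of $\target$ is spanning, and spanning weights are dense in the whole parameter space.
\end{lemma}

\begin{proof}
Suppose that $w\in\target$ and $V_l\ne\R^{I_l}$ for some $l$. The entries of $Y_l$ indexed by $I_l$ are nonzero, so the vectors $D^{-1}Y_l$, with $D$ positive diagonal, fill an open subset of $\R^{I_l}$. We can therefore choose such a $D$ with $Y_l\notin DV_l$.

Let $D(\tau)=(1-\tau)I+\tau D$ for $\tau\in[0,1]$, and let $\Phi_j(\tau)$ be the matrices associated with $D(\tau)\cdot w$. They have constant rank, so their pseudoinverses are continuous. With $q_j$ denoting the output weights of $w$, replace those of $D(\tau)\cdot w$ by the least-squares solutions
\[
q_j(\tau)=q_j+\Phi_j(\tau)^\dagger\big(Y_j-\Phi_j(\tau)q_j\big).
\]
We obtain a continuous curve from $w$ to a point with loss $a>0$. Along it, $\partial_{uv}\loss=0$ whenever $v$ is an output, by the normal equations.

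For hidden $v$, let $\kappa(v)$ be the length of the longest path from an input to $v$. Rescale the entire curve with $\lambda_v=M^{\kappa(v)}$, where $M>1$. The loss is unchanged, and the derivatives on edges entering outputs remain zero. All other derivatives shrink by a factor of at least $M$. For any $\eps>0$ and large $M$, the rescaled curve lies in $\mathcal F_\eps$ and joins $\target$ to $\{\loss=a\}$. Lemma~\ref{lem:steer} gives $\eps^*=0$, a contradiction.

Since $\target\ne\emptyset$, a spanning point exists. Each $\Phi_j$ thus has a minor of order $|I_j|$ that is a nonzero polynomial in $w$, and density follows.
\end{proof}

\subsection{Characterization of the ISS Architectures}

\begin{theorem}\label{thm:main}
Let $G$ be any architecture, and let $Y$ be any target with $\target\ne\emptyset$ and $Y_{ij}\neq0$ for all connected pairs. The following are equivalent:
\begin{enumerate}
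\item system \eqref{eq:flow} is ISS at some level $\eps>0$;
\item $G$ is untangled.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} shows that 2) implies 1). Suppose, for a contradiction, that $\eps^*>0$ and $G$ is tangled. After relabeling, a minimal $(1,1)$-separator $K$ violates Definition~\ref{def:tangled}.

If condition 2) of that definition fails, a route of a pair $(i,j)\neq(1,1)$ meets $K$ at some $v$. Reversing all edges and transposing $Y$ does not change system \eqref{eq:flow}, so we may assume $i\ne1$. Since $v$ reaches $o_1$, there is then an $(i,1)$-route through $v$. Thus, whichever condition fails, Lemma~\ref{lem:flat} applies to the subgraph $G_1$ on the vertices that reach $o_1$. Extend its weights $w^\delta$ by zero to all of $G$, and its vectors $\sigma^\delta$ by zero outside $I_1$. Note that $\loss_1:=\frac12\|E_1\|^2$ depends only on the weights of $G_1$.

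We first move the output $o_1$ away from its target. Let $\bar\sigma=\max_i|\sigma_i|$ and $\tau_0=y^2/(8\bar\sigma)$, and take $\delta$ so small that $|\sigma_i^\delta|\le2\bar\sigma$ for all $i$. For $\tau\in[0,\tau_0]$ and $i\in I_1$, put
\[
z_i(\tau)=\frac{Y_{i1}}2\Big(1+\sqrt{1-4\tau\sigma^\delta_i/Y_{i1}^2}\Big).
\]
Then $z_i(0)=Y_{i1}$, $\;1/2\le z_i/Y_{i1}\le2$, and
\begin{equation}\label{eq:res}
Y_{i1}-z_i(\tau)=\tau\sigma_i^\delta/z_i(\tau).
\end{equation}
For $w$ near $w^\delta$ define $S_\tau(w)=D\cdot w$, where $D_{ii}=z_i(\tau)/W_{i1}(w)$ for $i\in I_1$ and $D_{ii}=1$ otherwise. At $S_\tau(w)$ we have $W_{i1}=z_i(\tau)$ for $i\in I_1$. By \eqref{eq:res} and $\sigma^\delta\to\sigma\ne0$, there is $a>0$, independent of $w$ and of small $\delta$, such that
\begin{equation}\label{eq:end}
\loss_1(S_0(w))=0,\qquad \loss_1(S_{\tau_0}(w))\ge a .
\end{equation}

At $S_\tau(w^\delta)$, equation \eqref{eq:res} says that $E_1=\tau D^{-1}\sigma^\delta$. By \eqref{eq:grad}, for an edge $uv$ of $G_1$ the derivative $\partial_{uv}\loss_1$ equals $-\tau$ times the left side of \eqref{eq:flat}, with an additional factor $1/z_i(\tau)$ if $u=s_i$. So $\nabla\loss_1(S_\tau(w^\delta))=O(\delta)$, uniformly in $\tau$. Given $\eps>0$, fix $\delta$ so small that
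\begin{equation}\label{eq:open}
\max_{0\le\tau\le\tau_0}\|\nabla\loss_1(S_\tau(w))\|<\eps
\end{equation}
holds for $w=w^\delta$. This is an open condition on $w$. By Lemma~\ref{lem:span}, it also holds for some spanning $w$.

It remains to fit the other outputs. For this $w$, all points $S_\tau(w)$ are spanning. Let $\Phi_j(\tau)$ be their matrices, and for $j\ge2$ replace the weights entering $o_j$ by $\Phi_j(\tau)^\dagger Y_j$. These weights are continuous in $\tau$, make $E_j=0$ for $j\ge2$, and do not belong to $G_1$. Along the resulting curve, $\loss=\loss_1$ and $\nabla\loss=\nabla\loss_1$. By \eqref{eq:end} and \eqref{eq:open}, the curve lies in $\mathcal F_\eps$ and joins $\target$ to $\{\loss\ge a\}$. Since $\eps$ was arbitrary, Lemma~\ref{lem:steer} gives $\eps^*=0$.
\end{proof}

\begin{remark}
For $n=m=1$, Theorems~\ref{thm:margin} and~\ref{thm:main} show that $G$ is tangled exactly when $\gamma=0$. Every tangled scalar network therefore fails from every initial condition, with unbounded loss, as in statement 4) of Theorem~\ref{thm:margin}. In this case the condition can be tested in time $O(h^5)$, since \cite[Section~3]{cgs} decides in that time whether a directed walk joins two vertices of a minimal separator.
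\end{remark}

\begin{remark}
Robustness is not monotone in the set of trainable weights. The scalar network of \cite{source} has a finite positive margin. Adding the edge of Example~\ref{ex:bridge} makes the margin zero, and then adding an edge from the input to the output makes it infinite.
\end{remark}

\begin{remark}
Diagonal networks, in which each connected pair has one route and no hidden neuron is shared, are untangled. So is any network in which each connected pair has a direct edge. Shared neurons are also possible without direct edges: take the routes $s_1\to u_1\to o_1$ and $s_2\to u_2\to o_1$, and add any network of new neurons that reads $u_1,u_2$ and feeds $o_1$. The only minimal separators are $\{u_1\}$ and $\{u_2\}$, and the network is untangled. In contrast, for $W=PQ^\top$ with $nm\ge2$ the hidden layer violates condition 2) of Definition~\ref{def:tangled}. Under our assumption on $Y$, the invariant sets of \cite{source} thus have no counterpart in the matrix case.
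\end{remark}

\section{Conclusions and Future Works}

We have determined how far the ISS theorem of \cite{source} extends among feedforward linear networks. It holds exactly for untangled architectures, and its bound on the disturbance is optimal in the Euclidean norm. One added or removed weight can destroy the property, although the time needed to observe the failure can be an arbitrarily high power of $1/\eps$.

Three questions remain. Our results do not cover targets that vanish on a connected pair. With several inputs or outputs, Theorem~\ref{thm:main} excludes ISS on invariant sets containing the whole target set, and we have proved failure from every initial condition only in the scalar case. Finally, Theorem~\ref{thm:time} gives the exponent of the time to failure for two families, and it would be useful to read this exponent from an arbitrary tangled graph.

\end{document}
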